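\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ijb}{\mathrm{IJ}_{\mathrm{B}}}
\newcommand{\rp}{\mathrm{P}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{\bf Ties, Interpolation, and the Downward Bias of the Infinitesimal Jackknife}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
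The infinitesimal jackknife (IJ) sometimes underestimates the variance of a bagged statistic, and the shortfall has been attributed to nonlinearity. We ask how large the shortfall can be and what produces it. We find that it is produced by the way the base learner responds to ties in the bootstrap sample. If further copies of an observation never reduce its influence, the expected IJ is asymptotically at least $(e-1)^{-2}\approx0.339$ times the variance, and we give the best constant for every sample size. If the base learner ignores ties, as interpolators do, the ratio is asymptotically $(e-1)^{-2}$ times the mean order of the H-decomposition. Linear statistics are then the worst case, and their nominal 95\% intervals have limiting coverage 74.6\%. For a class of fully grown forests, the IJ recovers between 33.9\% and 49.5\% of the noise variance for every design, and both limits are attained. We also find the exact limit for minimum-norm least squares. Finally, the downward bias vanishes for all bounded base learners if and only if the data distribution has finite support.
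\end{abstract}

\section{Introduction}

A bagged predictor \cite{B96,B01} is built from many bootstrap replicates, and it is attractive to read its standard error off those same replicates. Let $s^*$ be a statistic, or base learner, computed on a bootstrap sample from $X_1,\dots,X_n$. Let $w_i^*$ count the appearances of $X_i$ in that sample, and let $t=\E_*[s^*]$ be the bagged statistic. Efron \cite{E14} estimates $\var(t)$ by the infinitesimal jackknife
\begin{equation}
\ijb=\sum_{i=1}^n\cov_i^2,\qquad \cov_i=\cov_*(s^*,w_i^*).
\end{equation}

Most theory for such estimates concerns resamples that are much smaller than the data set. In that regime, consistency of IJ-type estimators is proved in \cite{WA18,GH18,PMS21} and that of the ordinary jackknife in \cite{J25}, while \cite{RL26} constructs intervals that avoid variance estimation. Zhou, Mentch and Hooker \cite{ZMH19} extend the central limit theory to sampling with replacement and apply the IJ there as well.

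Less is known for the ordinary bootstrap, for which $\ijb$ was proposed. Wager, Hastie and Efron \cite{WHE14} present evidence of a downward bias, and they connect the IJ to the H\'ajek projection of $t$ under a regularity condition. Peng, Mentch and Stefanski \cite{PMS21} study the ratio $\E[\ijb]/\var(t)$ directly. They find the limit $1$ for the sample mean and the sample variance, and report a limit near $1/4$ for the sample maximum. They ascribe the difference to nonlinearity, and they suspect that asymptotic unbiasedness forces $t$ to be asymptotically linear. Neither paper limits the size of the bias, as the inequality of Efron and Stein \cite{ES81} does for the ordinary jackknife.

Here we ask how far below the true variance $\ijb$ can fall, and why. Our starting point is a second feature that separates the maximum from the mean and the variance: it does not notice when an observation is drawn twice. Nearest-neighbor prediction, minimum-norm least squares, kernel interpolation and hard-margin support vector machines share this feature. Repeated observations are known to upset the bootstrap itself \cite{AI08,EKP18}. The closest precedent we know for the IJ is a remark in \cite[Appendix B]{WHE14} that the regularity condition used there fails for a statistic that counts matches in the resample.

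We show that ties account for the downward bias. For an arbitrary base learner we prove
\[
\frac{\E[\ijb]}{\var(t)}\ \ge\ \frac{n}{n-1}\,\tau^2D,
\]
where $D\ge1$ measures nonlinearity and $\tau$ measures the response to repeated draws. A monotone response gives $\tau\ge1/(e-1)-o(1)$. For base learners that ignore ties, the ratio is asymptotically equal to $D/(e-1)^2$, provided that bagging reduces the variance by a factor $o(n)$. Nonlinearity thus raises the ratio, and asymptotic linearity is neither sufficient nor necessary for asymptotic unbiasedness. In particular, the suspicion in \cite{PMS21} is false. To our knowledge, these are the first sharp general bounds on the downward bias of $\ijb$.

Section 2 collects notation. Section 3 gives the lower bound and shows that the bias disappears when the data are themselves heavily tied. Section 4 treats base learners that ignore ties, including fully grown forests and minimum-norm least squares, and corrects the limit for the sample maximum. Section 5 discusses consequences and limitations. Proofs are in the appendices.

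\section{Background on Bagging and the H-Decomposition}

Throughout, $n\ge2$ and $X_1,\dots,X_n$ are independent with values in a Polish space. They are identically distributed only where stated, so fixed-design regression is included. The base learner $s$ is symmetric, has any auxiliary randomness averaged out, and satisfies $\E[(s^*)^2]<\infty$. A star on $\E$, $\var$ or $\cov$ refers to resampling given the data, while unstarred moments include both sources of randomness. In limits, $s$ and the distributions may depend on $n$. All bootstrap samples are used, so there is no Monte Carlo error.

Each $w_i^*$ is distributed as $W\sim\mathrm{Bin}(n,1/n)$. Write $S=\{i:w_i^*>0\}$ for the in-bag set, $K=|S|$, and
\[
p_n=\P(W>0)=1-(1-1/n)^n,\qquad p=1-e^{-1},\qquad c=\frac{1-p}{p}=\frac1{e-1}.
\]
Let $e_i$ be the bootstrap mean of $s^*$ given that the first draw is observation $i$. From \cite{E14} and \cite[Theorem 1]{PMS21} we have
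\begin{equation}\label{basic}
\cov_i=e_i-t,\qquad \sum_i\cov_i=0,\qquad \ijb\le\var_*(s^*).
\end{equation}

The H-decomposition \cite{H48,ES81} writes $t=\sum_{A\subseteq\{1,\dots,n\}}t_A$. The term $t_A$ depends only on $(X_i)_{i\in A}$ and has mean zero in each of those variables, so the terms are orthogonal. Put $v_j=\sum_{|A|=j}\E[t_A^2]$ and $V=\var(t)=\sum_{j\ge1}v_j$. Whenever we divide by $V$, we assume that it is positive. Define
\begin{equation}
\Delta_i=t-\E[t\mid X_l,\ l\ne i]=\sum_{A\ni i}t_A,\qquad
D=\frac1V\sum_i\E[\Delta_i^2]=\frac1V\sum_jjv_j,\qquad
R=\frac{\var(s^*)}{V}.
\end{equation}
The mean order $D$, called the mean dimension in \cite{LO06}, is at least $1$, with equality exactly when $t$ is linear. The ratio $R$ is the factor by which averaging reduces the variance of a single replicate.

\section{The Infinitesimal Jackknife for General Base Learners}

We begin with an example in which nonlinearity can play no part.

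\head{Example 1: Mean of the Distinct Observations.}
Let the data be i.i.d.\ from a continuous distribution with finite variance, and let $s$ average the distinct values among its arguments. On the original data $s=\bar X$, and by symmetry $t=\bar X$ too. Nevertheless, as calculated in Appendix \ref{app:blind},
\begin{equation}\label{distinct}
\ijb=\left(\E\frac nK-1\right)^2\frac{\sum_i(X_i-\bar X)^2}{(n-1)^2},\qquad\text{so that}\qquad\frac{\E[\ijb]}{V}\to c^2\approx0.339 .
\end{equation}
The ordinary sample mean has the same bagged statistic, and its ratio tends to $1$. No condition on $t$ alone can therefore decide whether $\ijb$ is asymptotically unbiased.

\subsection{An Efron--Stein Inequality for $\ijb$}

What $t$ does not record is how the influence of an observation changes with its multiplicity.

\begin{definition}
The tie response and the tie factor of $s$ are
\begin{equation}
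\varphi(m)=\sum_i\E[\Delta_i\,s^*\mid w_i^*=m],\quad 0\le m\le n,\qquad\qquad
\tau=\frac{\cov(W,\varphi(W))}{\E[\varphi(W)]}.
\end{equation}
\end{definition}

We always have $\varphi(0)=0$ and $\E[\varphi(W)]=DV$. For the sample mean, $\varphi(m)$ is proportional to $m$ and $\tau=1-1/n$. If every copy after the first contributes nothing, so that $\varphi$ is constant on $m\ge1$, then $\tau=(1-p_n)/p_n$.

\begin{theorem}\label{floor}
Every base learner satisfies
\begin{equation}\label{main}
\E[\ijb]\ \ge\ \frac n{n-1}\,\tau^2\,D\,V.
\end{equation}
In particular:
\begin{enumerate}
\item if $\varphi(m)/m$ is nondecreasing on $m\ge1$, then $\E[\ijb]\ge\frac{n-1}{n}DV$;
\item if $\varphi$ is nondecreasing, then $\E[\ijb]\ge\kappa_nDV$, where
\[
\kappa_n=\frac n{n-1}\left(\frac{1-p_n}{p_n}\right)^2\to\frac1{(e-1)^2}.
\]
\end{enumerate}
For every $n$, each bound is attained by a statistic of i.i.d.\ data with $D=1$.
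\end{theorem}

Thus, however nonlinear $t$ may be, a downward bias worse than that of the sample mean requires some diminishing return from repeated draws. The hypothesis of part 2 holds for many familiar statistics.

\begin{proposition}\label{monotone}
The tie response is nondecreasing in each of the following cases.
\begin{enumerate}
\item $s$ is a linear combination of order statistics with nonnegative coefficients.
\item $X_i=(z_i,Y_i)$ with fixed $z_i$, and $s^*=\sum_ia_i(w^*)Y_i$. Here $a_i$ vanishes when $w_i^*=0$ and does not decrease when a draw of another observation is replaced by a draw of observation $i$.
\end{enumerate}
\end{proposition}

The second case includes $k$-nearest-neighbor regression, Nadaraya--Watson regression with a nonnegative kernel, and leaf averages over partitions chosen independently of the responses and the resample.

\subsection{Data That Already Contain Ties}

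If every value occurs many times in the data, a base learner can hardly distinguish a repeated draw from a new observation with the same value. The downward bias should then disappear. To make this precise, we compare $\cov_i$ with the differences $t-t_{(i)}$ used by the jackknife-after-bootstrap \cite{E92}, where $t_{(i)}=\E_*[s^*\mid w_i^*=0]$.

\begin{theorem}\label{tied}
Let $N$ be the smallest multiplicity of a value occurring in the data. For every base learner and every data set,
\begin{equation}\label{pathwise}
\sum_i\left[\frac n{n-1}\cov_i-(t-t_{(i)})\right]^2\le\frac{22}N\,\var_*(s^*).
\end{equation}
Consequently,
\[
\sqrt{DV}\le\frac n{n-1}\sqrt{\E[\ijb]}+\sqrt{22\,\E[\var_*(s^*)/N]}.
\]
\end{theorem}

\begin{corollary}\label{support}
Let the data be i.i.d.\ from a fixed distribution $\rp$. Then
\[
\sup_{0\le s\le1}\big\{\var(t)-\E[\ijb]\big\}\to0
\]
if and only if $\rp$ has finite support.
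\end{corollary}

\section{The Infinitesimal Jackknife for Tie-Blind Base Learners}

\subsection{Sampling Bias and Coverage}

\begin{definition}
A base learner is tie-blind if it depends only on the set of distinct values among its arguments.
\end{definition}

Any rule that minimizes a fixed penalty subject to fitting the data exactly is tie-blind. For tie-blind learners we can identify the individual terms of $\ijb$, with no smoothness or linearity assumption.

\begin{theorem}\label{blind}
There is an absolute constant $C$ such that, for i.i.d.\ data and every tie-blind base learner,
\begin{equation}\label{l2}
\sum_i\E\left[\left(\cov_i-\frac{\Delta_i}{e-1}\right)^2\right]\le\frac Cn\,\var(s^*).
\end{equation}
In particular, if $R=o(n)$, then
\begin{equation}\label{ratio}
\frac{\E[\ijb]}{V}=(1+o(1))\,\frac{D}{(e-1)^2}.
\end{equation}
\end{theorem}

So $\ijb$ does not discard the higher-order terms of the variance. It counts $v_j$ with weight $j$, as the ordinary jackknife does, and then divides the total by $(e-1)^2\approx2.95$. The conditions that make the IJ consistent for small subsamples now make it inconsistent.

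\begin{corollary}\label{coverage}
In the setting of Theorem \ref{blind}, suppose that $R$ is bounded, that $v_1/V\to1$, and that the variables $t_{\{i\}}/\sqrt V$ satisfy Lindeberg's condition. Then
\[
\frac{t-\E[t]}{\sqrt V}\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\frac{\ijb}{V}\xrightarrow{p}\frac1{(e-1)^2}.
\]
The interval $t\pm1.96\sqrt{\ijb}$ covers $\E[t]$ with probability tending to $2\Phi(1.96/(e-1))-1\approx0.746$. Widening it by the factor $e-1$ restores the nominal level.
\end{corollary}

A large value of $D$ could offset the factor $c^2$. However, bagging damps the higher-order terms, so $D$ can be large only if $R$ is. The next theorem gives the exact trade-off. Let $\Lambda:[1/p,\infty)\to[1,\infty)$ be the piecewise linear function with nodes $\Lambda(p^{-j})=j$ for $j=1,2,\dots$.

\begin{theorem}\label{range}
In the setting of Theorem \ref{blind}, suppose that $R\to R_0<\infty$. Then $R_0\ge1/p$, and every limit point of $\E[\ijb]/V$ lies in
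\[
\big[c^2,\ c^2\Lambda(R_0)\big].
\]
Conversely, for every nonatomic $\rp$ and every $R_0\ge1/p$, each point of this interval is the limit for some sequence of tie-blind base learners with $R\to R_0$.
\end{theorem}

Solving $c^2\Lambda(R_0)=1$ gives $R_0\approx3.89$. Below this threshold, $\ijb$ is biased downward for every tie-blind base learner. At and above it, the proof produces a bagged statistic with only quadratic and cubic terms for which $\ijb$ is asymptotically unbiased. Its H\'ajek projection is constant, so asymptotic unbiasedness does not imply asymptotic linearity.

\begin{remark}\label{necessary}
The condition $R=o(n)$ in \eqref{ratio} cannot be relaxed to $R=O(n)$. Appendix \ref{app:blind} gives a tie-blind base learner with $R=O(n)$ for which $t$ is a sum of i.i.d.\ terms and $\ijb$ is identically zero. The same example shows that part 2 of Theorem \ref{floor} needs some hypothesis on $\varphi$.
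\end{remark}

\begin{remark}
The constant $c^2$ is implicit in the estimator $\mathrm{IJ}_{\mathrm U}$ for U-statistics of order $k$ in \cite[Theorems 3 and 4]{PMS21}. Its coefficients are $\alpha=\beta=\frac nk\sum_{j=0}^{k-1}(n-j)^{-1}$, once the sign of the last sum in the printed $\alpha$ is reversed. (They must agree, because a constant statistic has no variance.) If $k/n\to p$, the weight given to the linear term tends to $(1-p)^2/p^2=c^2$. This agrees with Theorem \ref{blind}, since a tie-blind learner sees a bootstrap sample as a subsample of size about $pn$.
\end{remark}

\subsection{Fully Grown Forests}

Let $Y_i=\mu(z_i)+\varepsilon_i$ at distinct fixed design points, where the errors are independent with mean zero and variance $\sigma^2>0$. Fix a test point $z$.

\begin{definition}
A ranking forest draws a random ordering of the observations, independently of the responses and the resample. Each tree predicts the response of the first in-bag observation in its ordering. The law of the ordering may depend arbitrarily on $z$ and the design.
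\end{definition}

The nearest-neighbor rule in any fixed or random metric has this form. With a single feature, so does any tree grown to purity with midpoint cuts, whatever its splitting criterion, because it returns the response of the nearest in-bag point. In any dimension, we may also take a random tree of cuts that separates the design points without using the responses or the resample, and keep only the cuts that separate in-bag points. The ordering then lists the leaves by visiting the side of $z$ first at each cut.

Write $t=\sum_ia_iY_i$, so that $V=\sigma^2\sum_ia_i^2$. Let $\eta^2=\sum_ia_i\{\mu(z_i)-\mu(z)\}^2$ measure how much $\mu$ varies over the points that the forest uses.

\begin{theorem}\label{forest}
There are numbers $\kappa_n^*$, depending only on $n$, such that every ranking forest satisfies
\begin{equation}
\kappa_nV\le\E[\ijb]\le\kappa_n^*V+\eta^2,\qquad\text{and}\qquad
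\kappa_n^*\to\kappa^*=\frac1{(e-1)^2}+\frac1{e^2-1}\approx0.495 .
\end{equation}
For constant $\mu$, the ratio $\E[\ijb]/V$ tends to $\kappa^*$ if the ordering is nonrandom, and to $c^2$ if the ordering is uniformly distributed.
\end{theorem}

When $\eta^2=o(V)$, the IJ therefore reports less than half of the variance on average, for every design and in every dimension. For a random design, we apply the theorem conditionally and note that $\var(\sum_ia_i\mu(z_i))\le\E[\eta^2]$. The same limiting bounds then hold for the unconditional variance whenever $\E[\eta^2]=o(\var(t))$.

\head{Example 2: Sample Maximum.}
For the maximum of i.i.d.\ uniform variables on $[0,1]$, Appendix \ref{app:examples} shows that again
\[
\E[\ijb]/V\to\kappa^*\approx0.495 .
\]
The arXiv version of \cite{PMS21} reports a limit in $[0.24,0.25]$, which Theorem \ref{floor} and Proposition \ref{monotone} rule out. That calculation applies formulas for the joint moments of $X_{(i)}$ and $X_{(j)}$, valid for $i\le j$, to all pairs. The conclusion that $\ijb$ is much too small stands, but its cause is different. By \eqref{ratio}, ties contribute the factor $0.339$, and nonlinearity contributes the partly offsetting factor $D\to2e/(e+1)\approx1.46$.

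\subsection{Minimum-Norm Least Squares}

Now let $X_i=(z_i,Y_i)$ be i.i.d., with $z_i\sim\mathcal N(0,I_d)$ and $Y_i=\beta^Tz_i+\varepsilon_i$ for independent errors $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. Let $s=z^T\hat\beta$, where $\hat\beta$ is the vector of smallest Euclidean norm that fits the sample exactly. The vector $\beta$, the test point $z\ne0$ and the noise level $\sigma>0$ may vary arbitrarily with $n$.

\begin{theorem}\label{ridgeless}
If $d/n\to\gamma\in(1,\infty]$, then
\begin{equation}
\frac{\E[\ijb]}{V}\to\frac1{(e-1)^2\,(1-p^2/\gamma)} .
\end{equation}
If $\gamma=\infty$, the conclusions of Corollary \ref{coverage} hold.
\end{theorem}

The limit lies between $0.338$ and $0.565$ and does not depend on the signal or the noise. When $d\gg n$, this standard estimator attains the worst case of Theorem \ref{floor} asymptotically, and its 95\% intervals have limiting coverage 74.6\%.

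\section{Discussion}

The variance of a bagged statistic depends on the whole effect of an observation, whereas $\ijb$ measures the effect of one more draw of it. For smooth statistics the two agree. For a tie-blind learner, an observation has an effect in the fraction $1-1/e$ of resamples that contain it, but one more draw matters only in the fraction $1/e$ that do not. The square of the ratio of these fractions is $(e-1)^{-2}$. We have shown that this factor applies to every order of the H-decomposition, and that no monotone response to ties does worse.

This is a sampling bias, so Monte Carlo corrections such as those in \cite{WHE14,PMS21} do not remove it. For a tie-blind learner with $R=o(n)$, the rescaled estimate $(e-1)^2\,\ijb$ is asymptotically conservative in expectation, and it is consistent under the conditions of Corollary \ref{coverage}. When the response to ties is unknown, the jackknife-after-bootstrap sum $\sum_i(t-t_{(i)})^2$ is always conservative in expectation.

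Our upper bounds do not cover CART forests with several features, whose splits depend on both the responses and the multiplicities. Theorems \ref{floor} and \ref{tied} apply to such forests, but we have not determined their tie factor.

\appendix

\section{Proofs for General Base Learners}

\head{Proof of Theorem \ref{floor}:}
The weights are independent of the data, so
\[
\E[\varphi(W)]=\sum_i\E[\Delta_it]=DV,\qquad
\cov(W,\varphi(W))=\sum_i\E[\Delta_i(w_i^*-1)s^*]=\sum_i\E[\Delta_i\cov_i].
\]
Since $\sum_i\cov_i=0$, we may replace $\Delta_i$ in the last sum by $\Delta_i-\bar\Delta=\sum_A(\one_{i\in A}-|A|/n)\,t_A$, where $\bar\Delta$ is the average of the $\Delta_i$. By orthogonality,
\[
\sum_i\E[(\Delta_i-\bar\Delta)^2]=\sum_jj\Big(1-\frac jn\Big)v_j\le\frac{n-1}nDV.
\]
The Cauchy--Schwarz inequality now gives $(\tau DV)^2\le\frac{n-1}nDV\,\E[\ijb]$, which is \eqref{main}.

For parts 1 and 2 we use the fact that two nondecreasing functions of one random variable have nonnegative covariance. The size-biased version of $W$ is $W'=1+\mathrm{Bin}(n-1,1/n)$. In part 1,
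\[
\E[(W-1)\varphi(W)]=\E\Big[(W'-1)\frac{\varphi(W')}{W'}\Big]\ge\frac{n-1}n\,\E\Big[\frac{\varphi(W')}{W'}\Big]=\frac{n-1}n\,\E[\varphi(W)].
\]
In part 2, conditioning on $W\ge1$ and using $\varphi(0)=0$ gives
\[
\E[(W-1)\varphi(W)]\ge\E[W-1\mid W\ge1]\,\E[\varphi(W)]=\frac{1-p_n}{p_n}\,\E[\varphi(W)].
\]

For equality, take i.i.d.\ data from a nonatomic distribution and let $s^*=\sum_ih(w_i^*)f(X_i)$. Here $f(X_1)$ has mean $0$ and variance $1$, $h(0)=0$ and $\E[h(W)]\ne0$. Then $t=\E[h(W)]\sum_if(X_i)$, so $D=1$ and $\tau=\cov(W,h(W))/\E[h(W)]$. The weights are exchangeable with constant sum, so $\cov(w_i^*,h(w_l^*))=-\cov(W,h(W))/(n-1)$ for $l\neq i$. Therefore
\[
\cov_i=\frac n{n-1}\cov(W,h(W))\Big\{f(X_i)-\frac1n\sum_lf(X_l)\Big\},
\]
and \eqref{main} is an equality. The choices $h(m)=m$ and $h(m)=\one_{m>0}$ attain parts 1 and 2. \done

\head{Proof of Proposition \ref{monotone}:}
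Fix $i$, and let a prime indicate that $X_i$ has been replaced by an independent copy. Put $f_m=\E_*[s^*\mid w_i^*=m]$ and $\delta(m)=f_m-f_m'$. Then $\delta(0)=0$ and
\[
\E[\Delta_if_m]=\tfrac12\E[(t-t')\,\delta(m)],\qquad t-t'=\sum_l\P(W=l)\,\delta(l).
\]
If $\delta$ is monotone, in a direction that may depend on the data, then $(t-t')\delta(m)$ is nondecreasing in $m$. It is therefore enough to show that $\delta$ is monotone.

For the $r$th order statistic and $X_i>X_i'$,
\[
\delta(m)=\int_{X_i'}^{X_i}\big\{\P_*(M_u+m\ge r)-\P_*(M_u\ge r)\big\}\,du,
\]
where $M_u$ counts the values at most $u$ among $n-m$ draws from the other observations. As $m$ grows, $M_u+m$ increases stochastically and $M_u$ decreases stochastically. Hence $\delta$ is nondecreasing, and this is preserved by nonnegative combinations. The case $X_i<X_i'$ is symmetric.

In part 2, $\delta(m)=(Y_i-Y_i')\,\E_*[a_i\mid w_i^*=m]$. We pass from the conditional law given $w_i^*=m$ to that given $w_i^*=m+1$ by turning a randomly chosen other draw into a draw of $i$. This does not decrease $a_i$. \done

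\head{Proof of Theorem \ref{tied}:}
Condition on the data. Let $N_i$ be the multiplicity of the value $X_i$, and put
\[
u_i(x)=\frac{n\one_{x=X_i}/N_i-1}{n-1}.
\]
Then $1-u_i$ is the density of the empirical distribution without observation $i$, relative to the full empirical distribution. Also, tied observations have equal values of $\cov_i$. These two facts give
\[
t_{(i)}=\E_*\Big[s^*\prod_{l=1}^n\{1-u_i(X_l^*)\}\Big],\qquad
\frac n{n-1}\cov_i=\E_*\Big[s^*\sum_{l=1}^nu_i(X_l^*)\Big].
\]
The $i$th bracket in \eqref{pathwise} is thus $\E_*[(s^*-t)\psi_i]$, where
\[
\psi_i=\prod_l\{1-u_i(X_l^*)\}-1+\sum_lu_i(X_l^*)
\]
has bootstrap mean zero. The left side of \eqref{pathwise} is at most $\var_*(s^*)$ times the largest eigenvalue of the Gram matrix $G_{ij}=\E_*[\psi_i\psi_j]$.

Expanding the products and using the independence of the draws, we get
\[
G_{ij}=\sum_{k=2}^n\binom nk\Big(\frac{y_{ij}}n\Big)^k,\qquad
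y_{ij}=n\,\E_*[u_i(X_1^*)u_j(X_1^*)]=\frac{n\,(n\one_{X_i=X_j}/N_i-1)}{(n-1)^2}.
\]
We have $|y_{ij}|\le2/N_i$ if $X_i=X_j$, and $|y_{ij}|\le4/n$ otherwise. Since $e^y-1-y\le1.1y^2$ on $[0,2]$, it follows that $|G_{ij}|\le1.1y_{ij}^2$. Each absolute row sum is therefore at most $1.1(4/N_i+16/n)\le22/N$, which proves \eqref{pathwise}.

Finally, $t_{(i)}$ does not involve $X_i$, so $\E[\Delta_i^2]\le\E[(t-t_{(i)})^2]$. The second claim follows from Minkowski's inequality. \done

\head{Proof of Corollary \ref{support}:}
The supremum is nonnegative, as a constant $s$ shows. If the support is finite, then $N\to\infty$ almost surely, so $\E[1/N]\to0$. Since $\ijb\le\var_*(s^*)\le1/4$, Theorem \ref{tied} shows that the supremum tends to zero.

If the support is infinite, there are Borel sets $B$ of arbitrarily small positive probability. Choose a sequence of them with $\rp(B)\to0$ and take $n=\lceil1/\rp(B)\rceil$. Let $s$ indicate that at least one argument lies in $B$, and let $M$ count the observations in $B$. By \eqref{basic},
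\[
t=1-(1-M/n)^n,\qquad\ijb=M(1-M/n)^{2n-1}.
\]
Both are bounded, and $M$ converges in law to a Poisson variable with mean $1$. Along this sequence,
\[
\var(t)-\E[\ijb]\to\exp(e^{-2}-1)\,\big(1-e^{-p^2}-e^{-2}\big),
\]
which is positive because $1-e^{-p^2}>0.32$ and $e^{-2}<0.14$. \done

\section{Proofs and Calculations for Tie-Blind Base Learners}\label{app:blind}

Changing one draw changes $K$ by at most $1$. The bounded differences inequality \cite{M89} therefore gives
\begin{equation}\label{conc}
\P(|K-np_n|\ge u)\le2e^{-2u^2/n},\qquad\text{where}\quad p_n=p+O(1/n).
\end{equation}
Given $K=k$, the set $S$ is uniform among the sets of size $k$. By symmetry $\E_*[w_i^*\mid S]=(n/K)\one_{i\in S}$, an identity familiar from survey sampling \cite{Ba58}. For $|A|=j\le k$, put $\pi_{k,j}=\P(A\subseteq S\mid K=k)=\binom kj/\binom nj\le(k/n)^j$. Then
\begin{equation}\label{key}
\E_*[(w_i^*-1)\one_{A\subseteq S}\mid K=k]=\pi_{k,j}\,b_{k,j}\Big(\one_{i\in A}-\frac jn\Big),\qquad b_{k,j}=\frac{n(n-k)}{k(n-j)},
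\end{equation}
with the convention $b_{n,n}=0$. Indeed, given also $A\subseteq S$, the mean of $w_i^*-1$ is $\frac nk-1$ if $i\in A$, and $\frac nk\cdot\frac{k-j}{n-j}-1$ if $i\notin A$.

\head{Calculations for Example 1 and Remark \ref{necessary}:}
Take i.i.d.\ data from a nonatomic distribution and let $s^*=a(K)\sum_{i\in S}f(X_i)$. By \eqref{key} with $j=1$,
\[
t=\frac{\E[a(K)K]}n\sum_if(X_i),\qquad
\cov_i=\frac{\E[a(K)(n-K)]}{n-1}\Big\{f(X_i)-\frac1n\sum_lf(X_l)\Big\}.
\]
The choice $a(K)=1/K$, $f(x)=x$ gives \eqref{distinct}, since $\E[n/K]\to1/p$ by \eqref{conc}.

For the remark, let $f(X_1)$ have mean $0$ and variance $1$, and take
\[
a(K)=1+\frac{(n-\E K)(K-\E K)}{\var(K)}.
\]
Then $\E[a(K)(n-K)]=0$ and $\E[a(K)K]=n$, so $\ijb=0$ and $t=\sum_if(X_i)$. The occupancy variance satisfies $\var(K)\sim(e^{-1}-2e^{-2})n$. Hence $R=\E[a(K)^2K]/n\le\E[a(K)^2]=O(n)$.

\head{Proof of Theorem \ref{blind}:}
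We write $t$ as a mixture of U-statistics, as is classical for V-statistics (see \cite{ZMH19}). The calculation for each order parallels that in \cite[Theorem 5]{PMS21}.

By tie-blindness, $s^*=s_K(X_S)$ for symmetric kernels $s_k$ of order $k$. Let $s_k^j$ be the kernel of degree $j$ in the H-decomposition of $s_k$, so that
\[
s_k(X_S)=\E[s_k]+\sum_{\emptyset\ne A\subseteq S}s_k^{|A|}(X_A),\qquad
\zeta_k:=\var(s_k)=\sum_{j=1}^k\binom kj\var(s_k^j).
\]
It follows that $t_A=\sum_{k\ge j}\P(K=k)\,\pi_{k,j}\,s_k^j(X_A)$ for $|A|=j\ge1$. Together with \eqref{key}, this gives $\cov_i-c\Delta_i=\sum_k\P(K=k)Z_{k,i}$, where
\[
Z_{k,i}=\sum_{j=1}^k\sum_{|A|=j}\Big\{(b_{k,j}-c)\one_{i\in A}-b_{k,j}\frac jn\Big\}\pi_{k,j}\,s_k^j(X_A).
\]
By orthogonality and the identity $\binom nj\pi_{k,j}^2=\binom kj\pi_{k,j}$,
\[
\sum_i\E[Z_{k,i}^2]\le M_k\zeta_k,\qquad
M_k=2\max_{1\le j\le k}\Big(\frac kn\Big)^j\Big\{j(b_{k,j}-c)^2+\frac{j^2b_{k,j}^2}n\Big\}.
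\]

We next bound $\E[M_K]$. Since $0\le b_{k,j}\le n/k$, we always have $M_k\le4n^3$. If $|k/n-p|\le0.1$, then $1/2\le k/n\le3/4$ and
\[
|b_{k,j}-c|\le\Big|\frac nk-\frac1p\Big|+\frac{j(n-k)}{k(n-j)}\le4\Big|\frac kn-p\Big|+\frac{2j}n.
\]
Since $j^3(3/4)^j$ is bounded, $M_k$ is then at most an absolute constant times $(k/n-p)^2+1/n$. These two bounds and \eqref{conc} give $\E[M_K]\le C/n$.

By the inequalities of Minkowski and Cauchy--Schwarz,
\[
\sum_i\E[(\cov_i-c\Delta_i)^2]\le\Big(\E\sqrt{M_K\zeta_K}\Big)^2\le\E[M_K]\,\E[\zeta_K]\le\frac Cn\var(s^*).
\]
This proves \eqref{l2}. It implies $\big|\sqrt{\E[\ijb]/V}-c\sqrt D\big|\le\sqrt{CR/n}$, and \eqref{ratio} follows because $D\ge1$. \done

The next two proofs use the following bound on the higher-order terms.

\begin{lemma}\label{damp}
Every base learner satisfies $\sum_{j\ge1}p_n^{-j}v_j\le\var(s^*)$.
\end{lemma}

\begin{proof}
For fixed weights, let $s_A^*$ be the H-components of $s^*$ as a function of the data. Then $t_A=\E_*[s_A^*]$, and $s_A^*=0$ unless $A\subseteq S$. Multinomial counts are negatively associated \cite{JP83}, so $\P(A\subseteq S)\le p_n^{|A|}$. The Cauchy--Schwarz inequality gives $t_A^2\le p_n^{|A|}\E_*[(s_A^*)^2]$. Finally, $\sum_{A\ne\emptyset}\E[(s_A^*)^2]=\E[\var(s^*\mid w^*)]\le\var(s^*)$.
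\end{proof}

\head{Proof of Corollary \ref{coverage}:}
Since $p_n\le3/4$, Lemma \ref{damp} shows that for every $L$,
\[
\frac1V\sum_i\E[(\Delta_i-t_{\{i\}})^2]=\frac1V\sum_{j\ge2}jv_j\le L\Big(1-\frac{v_1}V\Big)+R\max_{j>L}j(3/4)^j.
\]
Letting $n\to\infty$ and then $L\to\infty$, we see that the left side tends to zero. With \eqref{l2}, this gives $\sum_i\E[(\cov_i-c\,t_{\{i\}})^2]=o(V)$. Lindeberg's condition yields both the central limit theorem for $\sum_it_{\{i\}}/\sqrt V$ and the weak law $\sum_it_{\{i\}}^2/V\xrightarrow{p}1$. The first conclusion follows because $V-v_1=o(V)$, and the second follows from the triangle inequality in $\mathbb R^n$. Slutsky's lemma gives the coverage statements. \done

\head{Proof of Theorem \ref{range}:}
By Theorem \ref{blind}, it suffices to show that the possible limits of $D$ fill the interval $[1,\Lambda(R_0)]$. Let $J$ take the value $j$ with probability $v_j/V$. Then $D=\E[J]$, and $\E[p_n^{-J}]\le R$ by Lemma \ref{damp}. In particular, $R_0\ge1/p$. The points $(p_n^{-j},j)$ lie on a concave curve, so they lie on or below the line through any two consecutive ones. Thus, for every integer $j\ge1$,
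\[
D\le j+\frac{R-p_n^{-j}}{p_n^{-j-1}-p_n^{-j}}.
\]
Choosing $j$ with $p^{-j}\le R_0\le p^{-j-1}$ gives $\limsup D\le\Lambda(R_0)$.

Conversely, fix $D_0\in[1,\Lambda(R_0)]$. Let $(\lambda_j)$ be the distribution with mean $D_0$ on $\{\lfloor D_0\rfloor,\lfloor D_0\rfloor+1\}$. Since $\Lambda(\sum_j\lambda_jp^{-j})=D_0$, the number $\xi=R_0-\sum_j\lambda_jp^{-j}$ is nonnegative. Let $f(X_1)$ have mean $0$ and variance $1$, put $\pi_j=\P(\{1,\dots,j\}\subseteq S)$, and define
\[
s^*=\sum_j\frac{\sqrt{\lambda_j}}{\pi_j\sqrt{\binom nj}}\sum_{A\subseteq S,\ |A|=j}\ \prod_{i\in A}f(X_i)+\sqrt\xi\,\frac{K-\E K}{\sqrt{\var(K)}}.
\]
The observations are almost surely distinct, so this defines a tie-blind base learner. It has $v_j=\lambda_j$, $V=1$ and $D=D_0$. Since $\pi_j\to p^j$, we also have $R=\sum_j\lambda_j/\pi_j+\xi\to R_0$. For $D_0=(e-1)^2$, only the orders $2$ and $3$ occur. \done

\section{Proofs and Calculations for Forests and Interpolators}\label{app:examples}

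Write $s(T)$ for the value of a tie-blind learner on the observations indexed by $T$. Let $S^-$ be the in-bag set of $n-1$ draws, and put $g_i=\E_*[s(S^-\cup\{i\})-s(S^-)]$. The difference $e_i-g_i$ does not depend on $i$, so \eqref{basic} gives
\begin{equation}\label{gform}
\ijb=\sum_ig_i^2-\frac1n\Big(\sum_ig_i\Big)^2.
\end{equation}

\head{Proof of Theorem \ref{forest}:}
The lower bound follows from Theorem \ref{floor} and part 2 of Proposition \ref{monotone}.

Each $\cov_i$ is linear in the responses. Hence $\E[\ijb]$ is the sum of its value for the noiseless responses $\mu(z_i)$ and its expectation for the pure noise responses $\varepsilon_i$. The first part is at most $\eta^2$, by \eqref{basic} and Jensen's inequality. We may therefore take $\mu=0$.

First let the ordering be fixed, and label the observations by rank. For rank $r$, put $m=n-r$. We then have the bagged nearest-neighbor weights $a_r=\{(m+1)^n-m^n\}/n^n$; see \cite{BCG10}. Adding observation $r$ to $S^-$ changes the prediction only if all $n-1$ draws have larger rank. Thus $g_n=0$, and for $m\ge1$,
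\[
g_r=\Big(\frac mn\Big)^{n-1}\Big(\varepsilon_r-\sum_{l=0}^{m-1}\omega_l\,\varepsilon_{r+1+l}\Big),\qquad
\omega_l=\Big(1-\frac lm\Big)^{n-1}-\Big(1-\frac{l+1}m\Big)^{n-1}.
\]
It follows that $\E[g_r^2]=\sigma^2a_r^2F(n,m)$, where
\[
F(n,m)=\left\{\frac{n/m}{(1+1/m)^n-1}\right\}^2\Big(1+\sum_l\omega_l^2\Big).
\]
Define $\kappa_n^*=\max_{1\le m<n}F(n,m)$.

For a random ordering, $g_i$ and $a_i$ are averages of the corresponding quantities for fixed orderings. Minkowski's inequality then gives $\E[g_i^2]\le\kappa_n^*\sigma^2a_i^2$, and \eqref{gform} gives $\E[\ijb]\le\kappa_n^*V$.

To find the limit of $\kappa_n^*$, consider any sequence with $n\to\infty$ and $n/m\to x\in[1,\infty]$. If $x=\infty$, then $F(n,m)\le2\{1+(n-1)/(2m)\}^{-2}\to0$. If $x<\infty$, the probabilities $\omega_l$ converge to the geometric probabilities $(1-e^{-x})e^{-lx}$. By Scheff\'e's lemma they converge in $\ell^1$, and hence in $\ell^2$. Therefore
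\[
F(n,m)\to F_\infty(x)=\frac{2x^2}{(e^x-1)^2(1+e^{-x})}.
\]
For $x\ge1$,
\[
(\log F_\infty)'(x)=\frac2x-2-\frac2{e^x-1}+\frac1{e^x+1}<0.
\]
Passing to subsequences of maximizers, and comparing with $m=n-1$, we obtain $\kappa_n^*\to F_\infty(1)=\kappa^*$.

For a nonrandom ordering, $F(n,n-r)\to\kappa^*$ for each fixed $r$, while $a_1\ge p$ and $a_r\le e^{-(r-1)}$. Hence $\sum_r\E[g_r^2]/V\to\kappa^*$. The subtracted term in \eqref{gform} has expectation at most $\kappa_n^*\sigma^2/n=o(V)$, by Minkowski's inequality. For a uniform ordering, $s^*$ is the mean response of the distinct in-bag observations, and the calculation for Example 1 gives the limit $c^2$. \done

\head{Calculations for Example 2:}
Let $\xi_l=X_{(n+2-l)}-X_{(n+1-l)}$ for $1\le l\le n$, where $X_{(n+1)}=1$. These spacings satisfy $\E[\xi_l]=1/(n+1)$ and $\E[\xi_l\xi_m]=(1+\one_{l=m})/\{(n+1)(n+2)\}$. Ranking the observations from the largest down, we have
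\[
t=1-\sum_l\Big(1-\frac{l-1}n\Big)^n\xi_l,\qquad g_r=\sum_{l>r}\Big(1-\frac{l-1}n\Big)^{n-1}\xi_l.
\]
The coefficients converge to $e^{-(l-1)}$ and are bounded by $e^{-(l-1)/2}$. By dominated convergence,
\[
n^2V\to\frac1{1-e^{-2}},\qquad
n^2\sum_r\E[g_r^2]\to\sum_{r\ge1}e^{-2r}\Big\{\frac1{(1-e^{-1})^2}+\frac1{1-e^{-2}}\Big\}=\frac{\kappa^*}{1-e^{-2}}.
\]
The subtracted term in \eqref{gform} has expectation $O(n^{-3})$, so $\E[\ijb]/V\to\kappa^*$. Also, $\var(s^*)\le\E[(1-s^*)^2]\le\E[2/K^2]=O(n^{-2})$. Thus $R$ is bounded, and \eqref{ratio} gives $D\to\kappa^*/c^2=2e/(e+1)$.

\head{Proof of Theorem \ref{ridgeless}:}
We compute $D$ from the covariance of two fits on overlapping subsamples, a device also used for least squares ensembles in \cite{LJB20,PDK23}. Take $n$ so large that $d\ge n+4$.

Let $\Gamma(k,k',r)$ be the covariance of the predictions from fixed index sets of sizes $k$ and $k'$ that share $r$ elements. Let $S'$ be an independent copy of $S$, and put $K'=|S'|$ and $Q=|S\cap S'|$. Integrating out a shared observation lowers the overlap by one, and integrating out any other observation leaves the covariance unchanged. Hence
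\begin{equation}\label{overlap}
V=\E[\Gamma(K,K',Q)],\qquad DV=\E\big[Q\{\Gamma(K,K',Q)-\Gamma(K,K',Q-1)\}\big],
\end{equation}
where the last integrand is zero when $Q=0$.

To find $\Gamma$, fix index sets $T\subseteq U$ of sizes $r$ and $k$. Let $Z_T$ be the design matrix of $T$ and $\Pi$ the projection onto its null space. Then $\hat\beta_T=\beta-\Pi\beta+Z_T^+\varepsilon_T$, where $+$ denotes the pseudoinverse. If $\tilde Z$ and $\tilde\varepsilon$ are the design and errors of $U\setminus T$, then
\[
\hat\beta_U=\hat\beta_T+(\tilde Z\Pi)^+\big\{\tilde Z\Pi\beta+\tilde Z(I-\Pi)(\beta-\hat\beta_T)+\tilde\varepsilon\big\}.
\]
Given $X_T$, the arrays $\tilde Z\Pi$, $\tilde Z(I-\Pi)$ and $\tilde\varepsilon$ are independent and centered. Moreover, $(\tilde Z\Pi)^+\tilde Z\Pi$ projects onto a uniformly distributed subspace of dimension $k-r$ in the range of $\Pi$. Therefore
\begin{equation}\label{condmean}
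\E[\hat\beta_U\mid X_T]=\beta-\frac{d-k}{d-r}\,\Pi\beta+Z_T^+\varepsilon_T.
\end{equation}

The two random terms in \eqref{condmean} are uncorrelated. Rotation invariance and the inverse Wishart mean give
\[
\var(z^TZ_T^+\varepsilon_T)=\frac{\sigma^2\|z\|^2}{d}\cdot\frac{r}{d-1-r}.
\]
For $u$ uniform on the unit sphere, put
\[
\nu=\var\{(z^Tu)(\beta^Tu)\}=\frac{d\|z\|^2\|\beta\|^2+(d-2)(z^T\beta)^2}{d^2(d+2)}\ge\frac{\|z\|^2\|\beta\|^2}{d(d+2)}.
\]
For a uniformly random orthonormal basis $(u_l)$, the $d$ variables $(z^Tu_l)(\beta^Tu_l)$ are exchangeable and have constant sum. Since $z^T\Pi\beta$ is distributed as the sum of $d-r$ of them, its variance is $r(d-r)\nu/(d-1)$. Two fits are conditionally independent given their shared observations, so
\begin{equation}\label{gamma}
\Gamma(k,k',r)=\frac{\nu(d-k)(d-k')}{d-1}\cdot\frac r{d-r}+\frac{\sigma^2\|z\|^2}d\cdot\frac r{d-1-r}.
\end{equation}

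Each term in \eqref{gamma} is a nonnegative multiple of $f(r)=r/(d'-r)$ with $d'\in\{d,d-1\}$, and
\[
r\{f(r)-f(r-1)\}=f(r)\,\frac{d'}{d'-r+1}.
\]
Put $L=n\nu+n\sigma^2\|z\|^2/d^2$. Since $\gamma>1$, the function $\Gamma(k,k',r)$ lies between two positive constant multiples of $Lr/n$. The bounded differences inequality gives $Q/n\xrightarrow{p}p^2$. By \eqref{overlap} and bounded convergence, $V$ has exact order $L$ and
\[
D\to\frac1{1-p^2/\gamma}.
\]
Taking $r=0$ in \eqref{condmean} gives $\E[\hat\beta_U]=(k/d)\beta$, and so
\[
\var(s^*)=\E[\Gamma(K,K,K)]+(z^T\beta)^2\,\var(K)/d^2=O(L).
\]
Thus $R$ is bounded, and Theorem \ref{blind} gives the stated limit.

If $\gamma=\infty$, then $1-v_1/V\le D-1\to0$. Let $u=z_1/\|z_1\|$. By \eqref{condmean} with $T=\{1\}$, the component $t_{\{1\}}$ is a linear combination of the uncorrelated variables
\[
(z^Tu)(\beta^Tu)-z^T\beta/d\qquad\text{and}\qquad(z^Tu)\,\varepsilon_1/\|z_1\|.
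\]
Each has fourth moment at most a constant times its squared variance. For the first, this follows from $\E[(z^Tu)^4(\beta^Tu)^4]\le105\|z\|^4\|\beta\|^4/d^4$ and the lower bound on $\nu$. For the second, the three factors are independent, with $\E[(z^Tu)^4]\le3\|z\|^4/d^2$, $\E[\varepsilon_1^4]=3\sigma^4$ and $\E[\|z_1\|^{-4}]=1/\{(d-2)(d-4)\}$. Hence $\sum_i\E[t_{\{i\}}^4]/V^2=O(1/n)$. Lindeberg's condition follows, and Corollary \ref{coverage} applies. \done

\end{document}
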